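# Measuring the Second-Best Service: The Optimal Loss When Some LLM Providers Are Honest

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider of a large language model (LLM) can secretly serve a cheaper model or bill for padded outputs. Cao et al. proposed a mechanism that nevertheless gives a user with $T$ queries almost the utility of the second-best provider. Its loss, meaning the incentive error plus the user's shortfall, is $O(T^{2/3}\log T)$. We determine how far this can be improved by mechanisms that, like theirs, still work when some providers are honest. An honest provider serves the advertised model, bills correctly, and reports nothing else. For a fixed number of providers, without side payments, and under the cost-performance assumptions of Cao et al., the optimal worst-case loss is
$$\Theta\big((T/\log T)^{2/3}\big).$$
The lower bound covers adaptive, randomized mechanisms with arbitrary messages. Its exponent comes from the curvature of the providers' profit-quality frontiers. If truthful service has nonnegative value and these frontiers have $\alpha$-Hölder derivatives, the optimal loss is $T^{2/(3+\alpha)}$ up to logarithmic factors. Both lower bounds rely on the requirement that honest providers be tolerated.

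## 1 Introduction

Someone who buys LLM outputs through an API sees a text and a bill, but not the computation behind them. Cao et al. [5] model this as a repeated delegation game in which the user's only instrument is the choice of who gets the next query. They show that no fixed fraction of the gap between the two best providers can be guaranteed. Their mechanism therefore aims at the second-best service. It samples every provider, and then requires the winner to match the measured performance of the runner-up.

Because it measures quality, their mechanism also works when a provider ignores it and simply serves its advertised model. This property matters in practice, since a public API will rarely adapt to one customer's rules. The price is a loss of about $T^{2/3}$.

It is not clear that this price must be paid. The runner-up cannot be measured precisely from a few samples, but utilities are expectations, so unbiased errors might cancel. Related bandit problems do admit losses near $\sqrt T$ [1, 3]. We show that in the LLM game the errors do not cancel, and we find the exact order of the loss.

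### 1.1 Our Contributions

All results concern a fixed number of providers, no side payments, and mechanisms that tolerate honest providers.

**Impossibility Result.** Every such mechanism has worst-case loss $\Omega((T/\log T)^{2/3})$, even on types satisfying the assumptions of [5]. The incentive constraints force the winner's quality to stay very close to the runner-up's. They also prevent the user from sampling the runner-up often enough to arrange this.

**An Optimal Mechanism.** Under one of those assumptions, we attain loss $O((T/\log T)^{2/3})$ in approximately dominant strategies. The bound of [5] can therefore be improved by a factor of order $\log^{5/3}T$, and by no more.

**The Role of Curvature.** For $\alpha$-smooth types (Section 5.1), the optimal exponent is $2/(3+\alpha)$. For strategic bandit arms, whose frontier is linear, we obtain loss $O(\sqrt T\log^3T)$ without monetary bonuses.

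## 2 Related Work

**Strategic Arms.** Braverman et al. [4] introduced arms that keep part of their reward, the second-best benchmark, and markets that mix strategic and honest arms. Their sampling mechanism loses about $T^{2/3}$. Ben Yahmed et al. [3] obtain regret $O(\sqrt{KT\log T})$ for $K$ arms with truthful reporting, using successive elimination and cash bonuses. Esmaeili et al. [7] study robustness in the presence of honest arms. Our lower bound uses a chain of types that imitate one another, as do the first-best impossibility proofs in [4, 5]. Those proofs do not bound the rate at which the second-best utility can be approached.

**Learning Second Prices.** Lower bounds of order $T^{2/3}$ are known for pay-per-click auctions that are truthful for every realization of clicks [2, 6]. For welfare, randomization removes that barrier [1]. Kandasamy et al. [10] prove a $T^{2/3}$ bound when welfare, agent utilities and revenue must all track their VCG values. In our problem only expected utilities are constrained, and the winner's payoff is not prescribed. The need for an accurate price has to be derived from incentives.

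**Contracts for LLM Services.** Saig et al. [14] and Velasevic et al. [15] deter model substitution with performance payments. Rontogiannis et al. [13] run a reverse auction whose average payment approaches the second-lowest qualified cost at a rate of about $T^{-1/3}$. These works let the user set payments, which the model of [5] does not.

**Borrowed Tools.** Our mechanisms use successive elimination [8], random thresholds as in reproducible learning [9], and randomized telescoping sums [12]. We also keep the winner's behavior hidden from its rivals, an idea akin to winner privacy in clock auctions [11].

## 3 The Model

### 3.1 The Delegation Game

We use the game of [5], with $T$ time slots and a fixed number $K\ge2$ of providers. In each slot the user delegates a query or leaves the slot idle, which yields utility $0$.

Provider $i$ has a public token price $p_i$ and a private *type*. When selected, it chooses a token cost $c\in[0,p_i]$. An output $\tau$ and a reward $v$ are then drawn afresh from a law determined by the type and $c$, with $\mathbb E v=h_i(c)$ and $\mathbb E|\tau|=g_i(c)$. The provider may pad $\tau$ to a sequence $\tau'$ of length at most $L$, which does not change $v$. The user and the provider receive
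$$X=v-p_i|\tau'|\qquad\text{and}\qquad Y=p_i|\tau'|-c|\tau|.$$
We scale so that $v\in[0,1]$ and $p_iL\le1$. There are no other payments.

Delegations are public, but a provider does not see its rivals' outputs or rewards. The user may exchange private messages with providers.

A query is served *truthfully* if $c=p_i$ and $\tau'=\tau$. The user then gets $u_i=h_i(p_i)-p_ig_i(p_i)$ in expectation. A provider is *honest* if it always serves truthfully and sends no messages.

Cao et al. assume that $h_i$ and $g_i$ are Lipschitz and that
$$h_i'-p_ig_i'\ge\gamma>0,\qquad h_i'-cg_i'-g_i\ge0. \tag{1}$$
The second condition makes $h_i(c)-cg_i(c)$ nondecreasing. Hence every way of serving a query satisfies
$$\mathbb EX+\mathbb EY\le u_i. \tag{2}$$
We call a type *admissible* if it satisfies (2).

### 3.2 Goals of Mechanism Design

Let $u_{(1)}\ge u_{(2)}$ be the two largest values of $u_i$, and let $u_{SB}=Tu_{(2)}$. The user commits to a mechanism, which prescribes to each provider a strategy that depends on its own type.

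**Definition 1 (Loss).** A mechanism has an *$(\eta,\rho)$-guarantee* on a class of types if the following hold for every profile of types from the class.

- **(IC)** Whatever its rivals' strategies, no provider gains more than $\eta$ in expectation by departing from its prescribed strategy.
- **(SB)** If each provider either follows its prescribed strategy or is honest, the user's expected utility is at least $u_{SB}-\rho$.

We call $\eta+\rho$ the *loss*.

The words "or is honest" follow [4] and are our addition to the goals of [5]. The mechanism of [5] accommodates them: it prescribes truthful exploration, and honesty afterwards only helps the user. Its stated loss is $O(T^{1-\epsilon}\log T+T^{2\epsilon})$, which is $O(T^{2/3}\log T)$ at $\epsilon=1/3$.

## 4 Second-Best Mechanisms Based on a Race

Both mechanisms use an integer $D$ with $\sqrt T\ln^2T\le D\le T^{3/4}$. Put
$$Z=\sqrt T\ln T,\qquad n_j=4^jD,\qquad w_j=4^{-j},\qquad r_j=\frac{\ln T}{\sqrt{n_j}},$$
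and let $J$ be the largest integer with $Kn_J\le T/8$.

A *contract with target $b$* gives consecutive slots to one provider. If the running sum of $X-b$ falls below $-Z$, the provider is *dismissed*, and all its remaining and future slots stay idle.

**Exploration phase.** Providers are sampled in growing blocks until one is clearly ahead.

> **The race.** Initially all providers are active. For levels $j=0,1,\dots$:
>
> 1. Give each active provider $i$, in index order, a block of $n_j$ slots. For $j\ge1$, the block is a contract with target $s_{i,j-1}-r_{j-1}$.
> 2. The score $s_{i,j}$ is the block average of $X$. For $j\ge1$, project it onto $[s_{i,j-1}-2r_{j-1},\,s_{i,j-1}+2r_{j-1}]$. Inactive or dismissed providers keep their previous scores.
> 3. Privately draw $\theta_j$ uniformly from $[w_j,2w_j]$. Let $m_j$ be the second-highest score. Deactivate every provider whose score is below $m_j-\theta_j$.
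> 4. If the highest score exceeds $m_j+\theta_j$, or if $j=J$, stop and set $\sigma=j$. The highest scorer is the winner, with ties broken by index.

Dismissal does not itself deactivate a provider, so its idle blocks stay in the schedule. Below, $M_j$ is the highest level-$j$ score among the winner's rivals.

**Exploitation phase.** The mechanisms differ in how they set the winner's target.

> **Mechanism 1.** Take $D=\lceil C(T/\ln T)^{2/3}\rceil$ for a large constant $C=C(K)$. Let $\delta=D/(2T)$ and $e_j=2^{-j/2}/\sqrt D$.
>
> 1. Run the race.
> 2. Starting from $I_0=0$, compute
> $$b_j=M_j+(J-j)\delta-e_j,\qquad x_j=(b_{j-1}-b_j-\delta)^+,\qquad I_j=\big(I_{j-1}+4^jTx_j-n_j/2\big)^+.$$
> 3. Leave $\lceil I_\sigma\rceil$ slots idle. Announce $b_\sigma$ to the winner, and give it all remaining slots under a contract with that target.

A provider that wins early pays the premium $(J-\sigma)\delta$ on each query. It could lower the premium by prolonging the race, but it would lose too many slots to its rivals. A longer race might also lower the measured score of the runner-up. The idle slots cancel that gain, and the premium compensates the user for them.

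> **Mechanism 2.** Take $D=\lceil T^{2/(3+\alpha)}\ln^2T\rceil$, and replace all block averages by their positive parts.
>
> 1. Run the race.
> 2. Privately draw $\nu\in\{\sigma,\dots,J\}$ with $\Pr[\nu\ge j]=4^{\sigma-j}$. Continue steps 1–3 of the race through level $\nu$.
> 3. With $\lambda_j=(M_j-4r_j)^+$, set
> $$b=\lambda_\sigma+\sum_{j=\sigma+1}^{\nu}4^{j-\sigma}(\lambda_j-\lambda_{j-1}).$$
> Announce $b$ to the winner, and give it all remaining slots under a contract with that target.

Here $b$ is a cheap unbiased estimate of the target that a full-length race would produce.

## 5 Our Results

Complete proofs are in Appendix A. Throughout, $T$ is sufficiently large, and constants may depend on $K$.

### 5.1 Notations

For $b\le u_i$, the *frontier* $\pi_i(b)$ is the supremum of $\mathbb EY$ over randomized ways of serving one query with $\mathbb EX\ge b$. For $b>u_i$, put $\pi_i(b)=0$. By (2), $0\le\pi_i(b)\le(u_i-b)^+$. The frontier is nonincreasing and concave on $(-\infty,u_i]$, so it is $1$-Lipschitz.

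For $\alpha\in(0,1]$, an admissible type is *$\alpha$-smooth* if $u_i\ge0$ and $|\pi_i'(b)-\pi_i'(b')|\le H|b-b'|^\alpha$ on $[0,u_i]$. Here $H\ge1$ is a fixed constant.

Both mechanisms prescribe the same strategy. Serve truthfully until a target $b$ is announced. Then serve each query independently with $\mathbb EX\ge b$ and $\mathbb EY\ge\pi_i(b)-1/T$. If $b>u_i$, remain truthful.

### 5.2 Main Results

**Theorem 1 (Impossibility).** *Let $\alpha\in[0,1]$ and let $p_iL=1/4$ for all $i$. There is a class of types satisfying (1), all $\alpha$-smooth if $\alpha>0$, on which every $(\eta,\rho)$-guarantee has*
$$\eta+\rho=\Omega\big((T/\log T)^{2/(3+\alpha)}\big).$$

*Proof sketch:* Let $\ell$ be the loss. An honest runner-up that trails by $\Delta$ can receive only $O(\ell/\Delta)$ queries, since a stronger provider could imitate it. Summing over $\log T$ scales of $\Delta$ shows that fluctuations in the winner's quality waste only $O(\ell\log T)$. When costs are convex, the winner's quality then reveals the runner-up's more precisely than $O(\ell)$ samples allow.

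**Theorem 2 (Approximately dominant strategies).** *On admissible types, Mechanism 1 satisfies (IC) with $\eta=O((T/\log T)^{2/3})$.*

*Proof sketch:* Because the thresholds are random, a winner can rarely shorten the race or change what its rivals see. It can lengthen the race, but the value of the resulting contract does not increase.

**Theorem 3 (User utility).** *On admissible types, Mechanism 1 satisfies (SB) with $\rho=O((T/\log T)^{2/3})$.*

*Proof sketch:* A long race measures the runner-up accurately. After a short race, measurement errors and idle slots cost $O(T/\sqrt D)$, while the premium earns $\Omega(D\log T)$.

**Corollary 1.** *On types satisfying (1), the optimal loss, in the worst case over prices, is $\Theta((T/\log T)^{2/3})$.*

**Theorem 4 (Smooth frontiers).** *On $\alpha$-smooth types, Mechanism 2 has loss $O(T^{2/(3+\alpha)}\log^3T)$.*

The proof of Theorem 4 uses only bounded payoffs, inequality (2), and smoothness. It therefore covers the strategic arms of [3, 4] that pass on part of a reward in $[0,1]$ and do not see what their rivals pass on. For these arms $\pi_i(b)=u_i-b$ on $[0,u_i]$, so the loss is $O(\sqrt T\log^3T)$.

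**Remark 1.** The honest providers in (SB) are essential to Corollary 1. Without them, the user can collect sealed bids, as in [4], and give the highest bidder a contract whose target is the second-highest bid. By Lemma 1 below, bidding $u_i$ is $O(Z)$-dominant, and the user gets $u_{SB}-o(1)$.

## 6 Limitation

Our bounds are asymptotic and worst-case, and the hard types depend on $T$. We have not optimized constants or run experiments. The model assumes that the user can commit, that providers do not collude, and that a strategic winner knows its own frontier. For $\alpha>0$, the upper and lower bounds differ by logarithmic factors.

## 7 Conclusion and Future Work

When honest providers must be tolerated, the exponent $2/3$ obtained by Cao et al. is optimal. The exact rate solves $D\log T\asymp T/\sqrt D$, which balances the premium that the user can charge against the cost of measuring the runner-up. The optimal dependence on $K$ remains open, as does the optimal shortfall under exact incentive compatibility with honest providers.

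## A Proofs

### A.1 The Impossibility Result

**Proof of Theorem 1.** Let $\ell=\max\{1,\eta+\rho\}$ and $\epsilon=(\ln T/T)^{1/(3+\alpha)}$. It suffices to show $\ell=\Omega(\epsilon^{-2})$.

*The types.* Define a convex function $F$ on $[0,1]$ by $F(0)=0$ and
$$F'(y)=1+(3\epsilon)^{\alpha-1}\min\{(y-\tfrac12)^+,\,3\epsilon\}.$$
Then $1\le F'\le2$ and $|F'(y)-F'(y')|\le|y-y'|^\alpha$.

There is one type for each $\mu\in[\frac14,1]$. It always outputs $L$ tokens. Its reward is $1$ with probability $y$ and $0$ otherwise, where the *accuracy* $y\in[0,\mu]$ is determined by
$$cL=C_\mu(y):=\frac{F(y)}{4F(\mu)}.$$
Given the reward, the law of the query and the output is the same for all types and costs. A higher type can therefore imitate any strategy of a lower type by choosing the same accuracies.

We have $\frac18\le C_\mu'\le1$. For the upper bound, $C_\mu'=1/(4\mu)$ when $\mu\le\frac12$, and $F(\mu)\ge\frac12$ otherwise. Thus $g\equiv L$ and $L\le h'\le8L$, so (1) holds. The truthful utility is $\mu-\frac14$, and $\pi(b)=\frac14-C_\mu(b+\frac14)$ on $[0,\mu-\frac14]$. This frontier is $\alpha$-smooth when $\alpha>0$.

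*The markets.* Let $q_0=\frac12+\epsilon$ and $q_1=\frac12+2\epsilon$. For $q\in\{q_0,q_1\}$ and $\mu\in(q,1]$, the market $(\mu,q)$ is as follows:

- provider 1 has type $\mu$ and follows its prescribed strategy;
- provider 2 has type $q$ and is honest;
- all others have type $\frac14$ and are honest.

Let $N_1,N_2$ be the expected numbers of queries given to providers 1 and 2, and let $N_0=T-N_1-N_2$. Summing over the queries of provider 1, with accuracies $y_t$, define
$$A=\mathbb E\sum(y_t-q),\qquad G=\mathbb E\sum\big(F(y_t)-F(q)\big),\qquad B=G-F'(q)A.$$
Convexity gives $B\ge0$.

*Step 1: the runner-up receives few queries.* Change provider 2 to type $\mu$, following its prescribed strategy. By (2), the total utility of all parties is at most $T(\mu-\frac14)$, which now equals $u_{SB}$. Profits are nonnegative, so (SB) leaves provider 2 at most $\rho$.

Provider 2 could instead imitate an honest provider of type $q$. It would then receive $N_2$ queries and earn $\frac14-C_\mu(q)\ge(\mu-q)/8$ on each. By (IC),
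$$N_2\le\frac{8\ell}{\mu-q}. \tag{3}$$

*Step 2: the user's guarantee.* In the market $(\mu,q)$, the user's utility is $u_{SB}+A-(q-\frac14)N_0$. So (SB) gives $A\ge N_0/4-\ell$. Since $1\le F'(q)\le2$,
$$\Gamma:=G+2\ell\ \ge\ B+N_0/4. \tag{4}$$

*Step 3: a chain of imitations.* Let $m=\lceil\log_2T\rceil$. For $0\le k\le m$, put $\Delta_k=2^{k-m}(1-q)$ and $\mu_k=q+\Delta_k$. A superscript $k$ refers to the market $(\mu_k,q)$. We have $G^0\le2T\Delta_0\le1$, so $\Gamma^0\le3\ell$.

A strategy of provider 1 with statistics $(N_1,G)$ earns type $\mu$ the profit
$$\frac{(F(\mu)-F(q))N_1-G}{4F(\mu)}.$$
Type $\mu_{k+1}$ can imitate type $\mu_k$, so (IC) gives
$$G^{k+1}\le G^k+2\Delta_{k+1}(T-N_1^k)+8\ell.$$
By (3) and (4), $T-N_1^k\le4\Gamma^k+8\ell/\Delta_k$. Therefore
$$\Gamma^{k+1}\le(1+8\Delta_{k+1})\Gamma^k+40\ell.$$
As $\sum_k\Delta_k\le1$, we get $\Gamma^m\le e^8(3+40m)\ell$. Hence, in both markets $(1,q_0)$ and $(1,q_1)$,
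$$B=O(\ell\log T),\qquad T-N_1=O(\ell\log T),\qquad N_2\le20\ell. \tag{5}$$

*Step 4: a test between the two markets.* Within distance $\epsilon/2$ of $q$, we have $F''=(3\epsilon)^{\alpha-1}$. By convexity, every query with $|y_t-q|\ge\epsilon/2$ contributes at least $\epsilon^{1+\alpha}/24$ to $B$.

Let $\phi$ be the fraction of all slots in which provider 1 is used with accuracy below $(q_0+q_1)/2$. Since $\ln T/(T\epsilon^{1+\alpha})=\epsilon^2$, (5) gives
$$\mathbb E_{q_0}\phi\ge1-O(\ell\epsilon^2),\qquad \mathbb E_{q_1}\phi\le O(\ell\epsilon^2).$$
The laws of the entire play, including provider 1's choices, differ only through provider 2's rewards. By the chain rule, their Kullback–Leibler divergence is at most
$$N_2\,\frac{\epsilon^2}{q_1(1-q_1)}=O(\ell\epsilon^2).$$
Pinsker's inequality now gives $1\le O(\ell\epsilon^2)+O(\sqrt{\ell\epsilon^2})$. Thus $\ell=\Omega(\epsilon^{-2})$. ∎

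### A.2 Properties of the Race

The parameters satisfy $J=\Theta(\log T)$ and
$$n_jw_j=D,\qquad \frac{r_j}{w_j}\le2^{j-J}\frac ZD\le\frac{2^{j-J}}{\ln T},\qquad \sum_jn_jr_j+Tr_J+JZ=O(D). \tag{6}$$
All blocks together take at most $T/6$ slots, and those of one provider take at most $T/12$. We write $\nu$ for the last level run, so $\nu=\sigma$ in Mechanism 1. We write $Q=O(n_\nu)$ for the total size of all blocks. Payoffs are $O(T)$, so we discard events of probability $T^{-\omega(1)}$ at a cost of $o(1)$.

**Lemma 1.** *In a contract with $n\le T$ slots and target $b\in[-2,2]$, provider $i$ earns at most $n\pi_i(b)+Z+3$ in expectation. If it serves queries independently with $\mathbb EX\ge b$, it is dismissed with probability $T^{-\omega(1)}$.*

*Proof.* There is a $\kappa\in[0,1]$ such that every way of serving a query has $\mathbb EY\le\pi_i(b)+\kappa(b-\mathbb EX)$. For $b<u_i$, use a supporting line of $\pi_i$. For $b\ge u_i$, use (2) with $\kappa=1$. When the contract ends, $\sum(b-X)\le Z+3$, so optional stopping proves the first claim. The maximal Hoeffding inequality bounds the dismissal probability by $e^{-Z^2/(2T)}$. ∎

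**Lemma 2.**

(a) *For $j'\ge j$, $|s_{k,j'}-s_{k,j}|\le4r_j$. The two highest scores always belong to active providers.*

(b) *If $k$ is active at a level $j\le\sigma$, its score is within $17w_j$ of the highest score at every level from $\max\{j-1,0\}$ on.*

(c) *Except with probability $T^{-\omega(1)}$, a provider $k$ that completes its level-$j$ block has $s_{k,j}\le u_k+r_j$. If it is truthful, then also $s_{k,j}\ge u_k-r_j$, projection never changes its score, and it is not dismissed.*

*Proof.* (a) Sum the permitted changes $2r_j+2r_{j+1}+\cdots$. A provider deactivated at level $j$ trails two others by more than $w_j>4r_j$, and its score is frozen.

(b) This is trivial for $j=0$. Otherwise, the race did not stop at level $j-1$ and $k$ stayed active. So $k$ trailed by at most $2\theta_{j-1}\le16w_j$. Now use (a) and (6).

(c) By (2) and Azuma's inequality, a completed block has average at most $u_k+r_j$, except with probability $e^{-\ln^2T/2}$. Projection preserves this bound by induction. For a truthful provider the bound is two-sided, so consecutive averages differ by less than $2r_{j-1}$. Its targets are then at most $u_k$, and Lemma 1 applies. In Mechanism 2, taking positive parts preserves these bounds because $u_k\ge0$. ∎

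**The reference run.** Fix a provider $i$ and arbitrary strategies of its rivals. Write $\pi=\pi_i$, and let $M_j$ be the highest score among $i$'s rivals. We say that $i$ *wins* if it is the winner and has not been dismissed by the end of level $\sigma$.

The *reference run* uses the same randomness for the rivals and the thresholds. It sets $i$'s score to $+\infty$, never dismisses $i$, and continues through level $J$. It therefore does not depend on $i$'s strategy. We mark its quantities with a star and put $z=M_J^*$.

As long as $i$ is not dismissed and the active sets agree, the rivals see the same history in both runs and obtain the same scores. The runs *split after level $k$* if they agree through that level but produce different active sets.

Call level $j$ *critical* if $\theta_j$ is within $16r_j$ of $u_i-M_j^*$, or of $M_j^*-s^*_{l,j}$ for some rival $l$. These $K$ numbers are fixed before $\theta_j$ is drawn, so this has probability at most $32Kr_j/w_j$. Let $\xi\le2r_0$ be the sum of $r_j$ over the critical levels. By (6), and since $r_j^2/w_j=\ln^2T/D$,
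$$\Pr[\text{some level is critical}]=O(Z/D),\qquad T\,\mathbb E\xi=O(D). \tag{7}$$

**Lemma 3.**

(a) *If $i$ completes its level-$j$ block, then $|z-M_j|\le4r_j+8\xi+(M_j-s_{i,j})^+$. In all cases, $|z-M_j|\le8r_0$.*

(b) *If $i$ wins, the runs can split only after a critical level $k<\sigma$.*

(c) *If $i$ is truthful in its blocks and $u_i>z+r_J+5\xi$, then $i$ wins and the runs do not split.*

*Proof.* Suppose the runs split after level $k$. Then $s_{i,k}<M_k$, since otherwise both runs use $m_k=M_k$. If $s_{i,k}\ge M_k-16r_k$, then $i$ stays active and $M_k-16r_k\le m_k\le M_k$. In that case a rival can be treated differently only if $k$ is critical. So a split at a noncritical level has $s_{i,k}<M_k-16r_k$, and by Lemma 2(a), $i$ trails by more than $8r_k$ from then on.

(a) Without a split before level $j$, $|z-M_j|\le4r_j$. With a split after $k<j$, $|z-M_j|\le8r_k$, which is at most $8\xi$ or at most $M_j-s_{i,j}$. The last claim holds because level 0 is common to both runs.

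(b) A provider that trails permanently cannot win. A winner has the highest score at level $\sigma$, and keeps it at any later level because $w_\sigma>8r_\sigma$.

(c) A split after level $k$ gives $u_i<M_k+r_k\le z+5r_k$. If $k$ is not critical, it gives $u_i<z$. Losing without a split gives $u_i\le z+r_J$ if $\sigma=J$, and $u_i<M_\sigma-w_\sigma+r_\sigma<z$ otherwise. Each case contradicts the hypothesis. ∎

Let $Q^i$ be the total size of the blocks in which $i$ receives a query.

**Lemma 4.** *Under any strategy, $i$'s expected profit from its blocks is at most*
$$\mathbb E[Q^i\pi(z)]+O(\mathbb E[n_\nu w_\sigma]).$$

*Proof.* Let $f$ be the last level at which $i$ receives a query. Level 0 yields at most $D$. Applying Lemma 1 at the start of each later block bounds the rest by
$$\mathbb E\sum_{j=1}^fn_j\,\pi(s_{i,j-1}-r_{j-1})+O(JZ).$$
By Lemma 3(a) at level $f-1$, and Lemma 2(a,b),
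$$z-s_{i,j-1}\le2(M_{f-1}-s_{i,f-1})^++8\xi+8r_{j-1}\le34w_{\min\{f,\sigma\}}+8\xi+8r_{j-1}.$$
Now use the Lipschitz property of $\pi$, together with (6), (7), and the fact that both $D$ and $n_fw_{\min\{f,\sigma\}}$ are at most $n_\nu w_\sigma$. ∎

When all providers are truthful in their blocks, we draw the block averages of every provider at every level in advance. Let $a_j$ be the largest absolute error among the level-$j$ averages. Then $\mathbb Ea_j^4=O(n_j^{-2})$, and $a_j\le r_j$ outside a discarded event.

**Lemma 5.** *If all providers are truthful in their blocks, the two best stay active and $|m_j-u_{(2)}|\le a_j$. The blocks give the user expected utility at least $u_{(2)}\mathbb EQ-O(D)$.*

*Proof.* If the two best are active at level $j$, Lemma 2 gives $|m_j-u_{(2)}|\le a_j$. Their scores are then at least $m_j-2r_j$, so they stay active.

Consider a provider $k$ whose last block is at level $f$. It has $u_{(2)}-u_k=O(w_f)$, since either $f=0$ or it survived level $f-1$. It receives $O(n_f)$ queries, and $n_fw_f=D$. ∎

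### A.3 Properties of Mechanism 1

Here $2^J=T^{1/6+o(1)}$ and $T/\sqrt D\le C^{-3/2}D\ln T$. Put $\Lambda=D\ln^4T$. The definitions and Lemma 3(a) give
$$(J-j)\delta\le w_j/32,\qquad e_j\le w_j,\qquad T|b_j-z|=O(\Lambda). \tag{8}$$
Since $x_j\le4r_j$, we have $I_j\le(8Tr_02^j-4^jD/2)^+$, where $Tr_0=O(D\ln^2T)$. Hence $I_j=O(\Lambda)$ for all $j$. Moreover,
$$I_j=0,\qquad r_j\le e_j,\qquad Te_j=o(D)\qquad\text{for }j\ge J/3. \tag{9}$$

If $i$ wins, its target satisfies $b_\sigma\le u_i$. For $\sigma<J$, this follows from $u_i\ge M_\sigma+w_\sigma-r_\sigma$ and (8). For $\sigma=J$, it follows from $u_i\ge M_J-r_J$ and (9).

**Proof of Theorem 2.** In either run, compute $b_j$ and $I_j$ from the scores of $i$'s rivals. Let $T_j$ be $T-I_j$ minus the total size of the rivals' blocks through level $j$, so that $T/2\le T_j\le T$. Put $V_j=T_j\pi(b_j)$.

Let $j_0$ be the first level with $u_i-M_j^*>\theta_j$, or $J$ if there is none. The quantity $V=V^*_{j_0}$ does not depend on $i$'s strategy. We show that every strategy earns at most $\mathbb EV+O(D)$, and that the prescribed one earns at least $\mathbb EV-O(D)$.

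By minimality of $j_0$, $\pi(z)\le(u_i-z)^+=O(w_{j_0})$. Combining this with (8) and the bound on $I_j$,
$$|V-T\pi(z)|=O(\Lambda). \tag{10}$$
By (7), an error of $O(\Lambda)$ that occurs only when some level is critical contributes $o(D)$ in expectation.

*Step 1: $V_j^*\le V$ for $j\ge j_0$.* We omit stars in this step. Let $j_0<j\le J$. Then $u_i-M_{j_0}>w_{j_0}$, so Lemma 2(a) and (8) give $u_i-b_{j-1}\ge w_{j_0}/2\ge4^{-j}$. Also $b_{j-1}-b_j\le\delta+x_j$. Since $\pi$ is nonincreasing and concave up to $u_i$, with $\pi(u_i)=0$,
$$\pi(b_j)\le\big(1+4^j(\delta+x_j)\big)\pi(b_{j-1}).$$
At least one rival has a block at level $j$, so
$$T_{j-1}-T_j\ge n_j+I_j-I_{j-1}\ge n_j/2+4^jTx_j=4^jT(\delta+x_j).$$
These two inequalities give $V_j\le V_{j-1}$.

*Step 2: an arbitrary strategy.* By Lemmas 1 and 4, the expected profit is at most $\mathbb EP+O(D)$, where
$$P=Q^i\pi(z)+\mathbf 1\{i\text{ wins}\}(T_\sigma-Q^i)\pi(b_\sigma).$$

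Suppose $i$ does not win, so that $P\le T\pi(z)/12$. If $j_0=J$, then $b^*_{j_0}\le z$. If $j_0<J$, then $b^*_{j_0}-z\le w_{j_0}/16$ and $u_i-z\ge w_{j_0}/2$. In both cases $\pi(b^*_{j_0})\ge\pi(z)/2$, using concavity in the second. Hence $P\le V$.

Suppose $i$ wins and no level is critical. The runs do not split, by Lemma 3(b). Also $\sigma\ge j_0$, since otherwise
$$u_i-M^*_\sigma\le\theta_\sigma<s_{i,\sigma}-M_\sigma\le u_i-M^*_\sigma+r_\sigma,$$
which would make level $\sigma$ critical. As $b_\sigma-z\le w_\sigma$, Step 1 gives $P\le V_\sigma+Q^iw_\sigma\le V+O(D)$.

Finally, suppose $i$ wins and some level is critical. Then (8) and (10) give $P\le V+O(\Lambda)$.

*Step 3: the prescribed strategy.* The target is feasible, so by Lemma 1 the expected profit is at least $\mathbb EP'-O(1)$, where
$$P'=\mathbf 1\{i\text{ wins}\}(T_\sigma-Q^i)\pi(b_\sigma)\ge0.$$

Suppose $u_i\le z+r_J+5\xi$. Then $V=O(\Lambda)$ by (10). If no level is critical, then $j_0=J$ and $V\le T(r_J+e_J)=O(D)$.

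Otherwise $i$ wins without a split, by Lemma 3(c). Lemma 2 and (8) give $\pi(b_\sigma)\le u_i-b_\sigma=O(w_\sigma)$. Hence
$$P'\ge V_\sigma-O(D)\ge T\pi(z)-O(\Lambda)\ge V-O(\Lambda).$$
If no level is critical, then $\sigma\ge j_0$ as in Step 2. We cannot have $\sigma>j_0$, because then $s_{i,j_0}-M_{j_0}\ge u_i-M^*_{j_0}-r_{j_0}>\theta_{j_0}$ would have stopped the race. So $\sigma=j_0$ and $P'\ge V-O(D)$.

Steps 2 and 3 prove $\eta=O(D)$. ∎

**Proof of Theorem 3.** Honest providers and providers following the prescription are all truthful in their blocks. Since $b_\sigma\le u_i\le1$, either kind of winner delivers at least $b_\sigma$ per query in expectation. By Lemma 5, the user's expected utility minus $u_{SB}$ is at least
$$\mathbb E\big[(T-Q)(b_\sigma-u_{(2)})-I_\sigma\big]-O(D)\ \ge\ \mathbb E\big[(J-\sigma)D/4-T(a_\sigma+e_\sigma)-I_\sigma\big]-O(D). \tag{11}$$
Let $\Delta=u_{(1)}-u_{(2)}$. At level $j$, the gap between the two highest scores is within $2r_j$ of $\Delta$.

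If $\Delta\le2^{-J}$, the race cannot stop before level $J/3$. By (9), the negative terms inside the last expectation in (11) are $o(D)$.

If $\Delta>2^{-J}$, the race stops by level $2J/3$ and the best provider wins. The first term in that expectation is then at least $JD/12$. Also $|M_j-u_{(2)}|\le a_j$ for all $j\le\sigma$. Using $(y-t)^+\le y^4/t^3$ for $y\ge0$ and $t>0$,
$$x_j\le\big(a_{j-1}+a_j-(\sqrt2-1)e_j\big)^+\le\frac{(a_{j-1}+a_j)^4}{(0.4\,e_j)^3}.$$
The right side has expectation $O(2^{-5j/2}/\sqrt D)$. Since $I_\sigma\le\sum_{j\le\sigma}4^jTx_j$ and $\mathbb Ea_j=O(2^{-j}/\sqrt D)$, summing over levels gives
$$\mathbb E\big[T(a_\sigma+e_\sigma)+I_\sigma\big]\le c_K\frac T{\sqrt D}\le c_KC^{-3/2}D\ln T,$$
where $c_K$ depends only on $K$. As $J\ge(\ln T)/5$, a large enough $C$ makes this at most $JD/12$.

In both cases $\rho=O(D)$. ∎

Corollary 1 follows from Theorems 2 and 3, and Theorem 1 with $\alpha=0$.

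### A.4 Properties of Mechanism 2

**Proof of Theorem 4.** The projection step gives $0\le\lambda_j-\lambda_{j-1}\le8r_j$. Fix $\sigma$ and any sequence $\lambda_\sigma,\dots,\lambda_J$ with such increments. By (6), telescoping, and Minkowski's inequality,
$$0\le b-\lambda_\sigma\le\frac{16w_\sigma}{\ln T},\qquad \mathbb E_\nu b=\lambda_J,\qquad \sqrt{\operatorname{Var}_\nu b}\le\sum_{j>\sigma}2^{j-\sigma}\,8r_j\le8Jr_0. \tag{12}$$
Also $\mathbb E[n_\nu w_\sigma]\le(J+1)D$.

If $i$ wins, then $b\in[0,u_i]$ for every $\nu$. For $\sigma<J$, use $u_i\ge M_\sigma+w_\sigma-r_\sigma$, $\lambda_\sigma\le M_\sigma$ and (12). For $\sigma=J$, use $u_i\ge(M_J-r_J)^+$.

*Incentives.* Suppose $i$ wins without a split. Let $b^*$ be the target computed from the reference scores, with the actual $\sigma$ and $\nu$. Unless $i$ is dismissed in the extra levels, $b=b^*$. Moreover, $|b^*-z|=O(w_\sigma)$ and $|\lambda_J^*-z|\le4r_J$.

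Given $\sigma$, the draw of $\nu$ is independent of the reference run and of the race. Jensen's inequality, smoothness and (12) therefore give
$$\pi(\lambda_J^*)-H(8Jr_0)^{1+\alpha}\le\mathbb E_\nu\pi(b^*)\le\pi(\lambda_J^*).$$
Our choice of $D$ makes $T(Jr_0)^{1+\alpha}=O(D)$. Hence
$$|T\,\mathbb E_\nu\pi(b^*)-T\pi(z)|=O(D). \tag{13}$$

By Lemmas 1 and 4, any strategy earns at most $\mathbb EP+O(JD)$. Here $P$ is $Q^i\pi(z)$, plus $(T-Q)\pi(b)$ if $i$ enters the final contract undismissed. There are three cases.

- If $i$ does not win, then $P\le T\pi(z)$.
- If $i$ wins after a split at a critical level $k$, then $b\ge\lambda_k\ge z-8r_k$. So $P\le T\pi(z)+8T\xi$.
- If $i$ wins without a split, then $P\le T\pi(b^*)+O(n_\nu w_\sigma)$.

By (7) and (13), every strategy earns at most $T\,\mathbb E\pi(z)+O(JD)$.

Under the prescribed strategy, Lemma 3(c) shows that either $\pi(z)\le r_J+5\xi$, or $i$ wins without a split. In the second case, Lemma 2 gives $\pi(b^*)\le u_i-b^*=O(w_\sigma)$. The final contract then earns at least
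$$(T-Q)\pi(b^*)-O(1)\ge T\pi(b^*)-O(n_\nu w_\sigma).$$
By (7) and (13), the prescribed strategy earns at least $T\,\mathbb E\pi(z)-O(JD)$. Thus $\eta=O(JD)$.

*User utility.* When all providers are truthful in their blocks, continue the race hypothetically through level $J$. Its scores do not depend on the draw of $\nu$. By (12) and Lemma 5,
$$\mathbb E_\nu b=\lambda_J\ge u_{(2)}-5r_J,\qquad |b-u_{(2)}|=O(w_\sigma).$$
The winner delivers at least $b$ per query in expectation, whether it is honest or follows the prescription. So the user's expected utility minus $u_{SB}$ is at least
$$\mathbb E[(T-Q)(b-u_{(2)})]-O(D)\ge-5Tr_J-O(\mathbb E[n_\nu w_\sigma])=-O(JD).$$
The loss is therefore $O(JD)=O(T^{2/(3+\alpha)}\log^3T)$. ∎
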